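# Minimax Risk of Two-Sample Multi-Dividing Ontology Learning with Group-Aware Randomized Scores: Transitions at Four and Six Rates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Two-sample multi-dividing ontology learning maximizes the AUC over $k$ ordered rates minus $\lambda$ times the AUC gap between two groups. For fixed $k$, a VC-major class of dimension $\Gamma$, and $m$ observations from each group in each rate, the known excess risk bound has order $(1+\lambda)\rho$, where $\rho=\sqrt{\Gamma/m}$. We determine how far it can be improved when the learned function may leave the class and use the group label and independent noise. For $4\le\Gamma\le m$, the minimax expected excess risk is, up to constants depending on $k$,
$$\min\{1,\ \rho+\lambda/\sqrt m+\min(\lambda\rho,\rho^{\alpha})\}.$$
Here $\alpha=1$ for two or three rates, $\alpha=1/2$ for four or five rates, and $\alpha=0$ for six or more. The three regimes come from the worst-case cost of closing a small gap, which is at most linear in the gap, of the order of its square root, and constant, respectively.

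**INDEX TERMS** Multi-dividing ontology learning, two-sample setting, AUC gap, minimax lower bound.

## I. INTRODUCTION

An ontology organizes the concepts of a domain as a graph. An ontology function maps the vertices to real numbers, so that concepts can be compared through their scores. In multi-dividing learning, the vertices fall into $k$ ordered classes, called rates, and a function is judged by the sum of its AUC values over all pairs of rates. In the two-sample setting, each rate also splits into two groups, and the function should perform equally well in both.

Vogel *et al.* [2] studied this objective for $k=2$ as a model of fair ranking and proved a generalization bound for its empirical maximizer. Zhu and Hua [1] gave the corresponding bound for every $k$. In both bounds, the penalty weight $\lambda$ multiplies the square root of the VC dimension $\Gamma$.

In binary classification the analogous product can be avoided. Hardt *et al.* [3] corrected a predictor by using the group label and randomization. Woodworth *et al.* [4] showed that this correction has a cost linear in the disparity, and deduced a two-step learner whose disparity does not depend on the VC dimension. For bipartite ranking, Kallus and Zhou [5] and Cui *et al.* [6] proposed corrections of cross-group AUC disparities. These preserve the order within each group, so they do not change the gap studied in [1].

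We ask whether the group label and independent noise suffice to remove the product $\lambda\sqrt\Gamma$ from the bound of [1]. For groups of equal size, the answer depends on the number of rates.

- For $k\le3$ the product can be removed. For $k=2$ this improves the order of the bound in [2].
- For $k=4,5$ it can be capped at the price of a term $(\Gamma/m)^{1/4}$, and this price is necessary.
- For $k\ge6$ no learner improves on the order of the bound in [1], apart from truncating it at a constant.

Our learner follows the two-step scheme of [4]. The new ingredients are the corrections for the AUC gap and the examples that limit them.

## II. SETTING OF ONTOLOGY ALGORITHM

### A. ONTOLOGY FUNCTIONS AND SAMPLES

Let $V$ be the vertex space. A point $x=(v,z)$ consists of a vertex and a group label $z\in\{0,1\}$. For each rate $a\in\{1,\dots,k\}$, let $D_a^z$ be a distribution on $V\times\{z\}$. The two groups have equal shares in every rate, so the pooled distribution is $D_a=\frac12(D_a^0+D_a^1)$. The learner receives $m$ independent points from each of the $2k$ distributions $D^z_a$. In the notation of [1], this corresponds to $n_{\min}=2m$ and $\varepsilon=1/(2k)$.

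A class $\mathcal F$ of ontology functions $f:V\to\mathbb R$ is *VC-major of dimension at most $\Gamma$* if the sets $\{f>t\}$, with $f\in\mathcal F$ and $t\in\mathbb R$, have VC dimension at most $\Gamma$.

A *randomized score* is a measurable function $h(v,z,\xi)\in[-\infty,\infty]$. Every point that is scored receives its own independent uniform variable $\xi$. Ontology functions are special cases. Infinite values are only a convenience and can be removed by an increasing transformation.

### B. MULTI-DIVIDING AUC MEASURE

For independent $x^a\sim D_a$, with the noise suppressed from the notation, put
$$AUC(h)=\sum_{a<b}\Big(\mathbb P\{h(x^a)>h(x^b)\}+\tfrac12\mathbb P\{h(x^a)=h(x^b)\}\Big).$$
Define $AUC^z(h)$ in the same way from $D_1^z,\dots,D_k^z$. Empirical versions use the empirical distributions and average over the noise.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $k$. We make the usual measurability assumptions. If an empirical maximum is not attained, we use a maximizer up to $1/m$.

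## III. THEORETICAL ANALYSIS IN TWO-SAMPLE SETTING

The objective of [1] is
$$R_\lambda(h)=AUC(h)-\lambda|G(h)|,\qquad G(h)=AUC^0(h)-AUC^1(h).$$
Its minimax risk is
$$\mathfrak M=\sup_{V,\mathcal F}\ \inf_{\widehat h}\ \sup_{(D_a^z)}\ \mathbb E\Big[\sup_{f\in\mathcal F}R_\lambda(f)-R_\lambda(\widehat h)\Big].$$
Here $\mathcal F$ is VC-major of dimension at most $\Gamma$, and $\widehat h$ is any learner that returns a randomized score. Set
$$\alpha=1\ \ (k=2,3),\qquad \alpha=\tfrac12\ \ (k=4,5),\qquad \alpha=0\ \ (k\ge6).$$

*Theorem 1:* Let $k\ge2$, $4\le\Gamma\le m$, $\lambda\ge0$ and $\rho=\sqrt{\Gamma/m}$. Then $c\Phi\le\mathfrak M\le C\Phi$, where
$$\Phi=\min\Big\{1,\ \rho+\frac{\lambda}{\sqrt m}+\min(\lambda\rho,\rho^\alpha)\Big\}.$$

For example, let $\Gamma=m^{1/2}$ and $\lambda=m^{1/4}$. The risk has order $m^{-1/4}$ for $k\le3$ and order $m^{-1/8}$ for $k=4,5$. For $k\ge6$ it does not tend to zero.

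The exponent $\alpha$ comes from a statement about distributions alone.

*Theorem 2:* (i) Let $k\le5$. For all distributions and every ontology function $f$, there is a randomized score $h$, depending on $v$ only through $f(v)$, such that
$$G(h)=0,\qquad AUC(h)\ge AUC(f)-C|G(f)|^\alpha.$$
For $k\le3$ one can take $C=2$.

(ii) Let $k\ge4$. For every sufficiently small $\eta>0$, there are distributions on at most six vertices and a function $f$ with $G(f)=\eta$ such that every randomized score with $G(h)=0$ satisfies $AUC(h)\le AUC(f)-c\eta^\alpha$.

We prove Theorem 2 in Parts A–C and Theorem 1 in Parts D and E.

### A. THE ALTERNATING FORM OF THE AUC

For $p,q\in\mathbb R^k$, let
$$\omega(p,q)=\sum_{a<b}(p_aq_b-p_bq_a).$$
Regard $D^z=(D_1^z,\dots,D_k^z)$ as a vector measure of total mass $\mathbf 1=(1,\dots,1)$, and put
$$B^{zz'}(h)=\iint\mathbb E\operatorname{sgn}(h(x)-h(x'))\ \omega\big(dD^z(x),dD^{z'}(x')\big).$$
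This is symmetric in $z,z'$. Write
$$A^z=B^{zz},\qquad X=B^{01},\qquad A=\tfrac14(A^0+A^1+2X),\qquad\Delta=A^0-A^1.$$
Expanding $\omega$ gives
$$AUC=\tfrac12\tbinom k2+\tfrac14A,\qquad G=\tfrac14\Delta.\tag{1}$$
We may therefore work with $A-\lambda|\Delta|$ in place of $R_\lambda$.

The matrix of $\omega$ has entries $\operatorname{sgn}(b-a)$. Subtracting consecutive rows shows that a kernel vector must be a multiple of $(1,-1,1,\dots)$, and this vector is in the kernel exactly when $k$ is odd. Hence $\omega$ has rank $2\lfloor k/2\rfloor$.

Let $w=(1,0,\dots,0,-1)/(2k-2)$, and define
$$\sigma(p)=\omega(p,\mathbf 1),\qquad \mu(p)=\omega(w,p)=\frac{p_1+2p_2+\dots+2p_{k-1}+p_k}{2k-2}.$$
Since $\omega(w,\mathbf 1)=1$, every vector decomposes as $p=\mu(p)\mathbf 1+\sigma(p)w+p'$ with $p'\in\mathcal E=\ker\sigma\cap\ker\mu$. Then
$$\omega(p,q)=\sigma(p)\mu(q)-\mu(p)\sigma(q)+\omega(p',q').\tag{2}$$
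The rank of $\omega$ on $\mathcal E$ is $0$ for $k\le3$, is $2$ for $k=4,5$, and is at least $4$ for $k\ge6$. The measure $M^z=\mu(D^z)$ is a probability measure dominating every $D_a^z$. The signed measure $\Sigma^z=\sigma(D^z)$ has total mass zero.

The special role of three classes in unpenalized ranking is known from Uematsu and Lee [7]. Ordered sums of an alternating form also occur in the capacity formula of Haim-Kislev [8], and Leipold and Vallentin [9] encoded directed graphs in such sums. Our example for $k\ge6$ similarly encodes a directed cycle.

### B. CLOSING THE GAP FOR AT MOST FIVE RATES

Fix $f:V\to\mathbb R$, and let
$$\gamma^z(t)=D^z(f<t)-D^z(f>t),\qquad t\in[-\infty,\infty].$$
Let $\widehat\gamma^0,\widehat\gamma^1$ be measurable maps within uniform distance $\zeta$ of $\gamma^0,\gamma^1$. Call a subset of $V$ *simple* if it or its complement has one of the forms
$$\{f\in I\},\ \ I\text{ an interval},\qquad\text{or}\qquad\{\langle p,\widehat\gamma^z(f)\rangle>t\}.$$
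Let $\mathcal H$ consist of the randomized scores for which every set $\{v:h(v,z,\xi)>t\}$ is a union of two simple sets. Such unions have VC dimension at most $C$, because they are built from preimages of intervals and half-spaces.

*Lemma 1:* Let $k\le5$. There is $h\in\mathcal H$ with $\Delta(h)=0$ and
$$A(f)-A(h)\le\begin{cases}2|\Delta(f)|,&k\le3,\\ C\big(\sqrt{|\Delta(f)|}+\zeta\big),&k=4,5.\end{cases}$$

*Proof.* Write $\Delta=\Delta(f)$. We may assume that $\Delta\ne0$.

**Two or three rates.** Let $F$ be the distribution function of $f$ under $\frac12(M^0+M^1)$. Replace $f$ by $F(f-)+\xi\,(F(f)-F(f-))$. This breaks ties at random and changes no $B^{zz'}$. The distribution function $F^z$ of the new score under $M^z$ is continuous. In this part of the proof, integrals also run over the noise.

If $h$ has distribution function $F^z$ under $M^z$ for both $z$, then (2) gives
$$A^z(h)=4\int F^z(h)\,d\Sigma^z,\qquad X(h)=2\int F^1(h)\,d\Sigma^0+2\int F^0(h)\,d\Sigma^1.\tag{3}$$

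By symmetry, assume that $|A^0(f)|\ge|A^1(f)|$. We change only group 0. The rank $u=F^0(f)$ is uniform under $M^0$. Put $\ell(t)=\Sigma^0(u\le t)$ and $\tau=\max|\ell|$. The function $\ell$ is continuous and vanishes at $0$ and $1$.

The maps $\phi_t(u)=u-t+\mathrm I(u\le t)$ and $1-\phi_t$ preserve the uniform law. For such a map $\phi$, let $f'=(F^0)^{-1}(\phi(u))$. By (3),
$$A^0(f')=\pm\big(A^0(f)+4\ell(t)\big).$$
The maximum $K$ of $|A^0(f)+4\ell(t)|$ is at least $\max(|A^0(f)|,2\tau)$. Choose $\phi$ with $A^0(f')=-K\operatorname{sgn}A^0(f)$.

In group 0, let $h$ use $f'$ with probability
$$\theta=\frac{|\Delta|}{|A^0(f)|+K}\le1,$$
and $f$ otherwise. Formula (3) applies to $h$ and gives $A^0(h)=A^1(f)$.

The function $\psi=F^1\circ(F^0)^{-1}$ has variation at most $1$, and $\psi\circ\phi$ has variation at most $2$. Integration by parts gives
$$|X(h)-X(f)|=2\theta\Big|\int(\psi\circ\phi-\psi)\,d\ell\Big|\le6\theta\tau\le3|\Delta|.$$
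Thus $A(f)-A(h)\le\frac74|\Delta|$. For fixed noise and group, $h$ is a function of the original $f$ with at most two monotone pieces. Hence $h\in\mathcal H$.

**Four or five rates.** Now define
$$\tau=\sup\big\{|\omega(D^z(S),\gamma^z(t))|:\ z\in\{0,1\},\ S\text{ simple},\ t\in[-\infty,\infty]\big\}.$$
Let $K$ be a sufficiently large constant. If $\tau$ is large, we move a small fraction of the points. If it is small, we rebuild the score from four blocks.

*Case 1: $\tau\ge K\sqrt{|\Delta|}$.* By symmetry, assume that $\Delta>0$. Let $z$ be a group in which the supremum equals $\tau$, and put
$$L(S,t,t')=\omega(D^z(S),\gamma^z(t))+\omega(D^z(S^c),\gamma^z(t')).$$
We claim that $L$ takes values above $\tau/3$ and below $-\tau/3$. Let $\tau_1=\sup_S|\Sigma^z(S)|$, over simple $S$. If $\tau_1>\tau/6$, the claim follows from $L(S,\pm\infty,\mp\infty)=\pm2\Sigma^z(S)$.

Otherwise, choose $S,t$ such that $l=\omega(D^z(S),\gamma^z(t))$ has $|l|\ge0.9\tau$. Then
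$$L(S,t,\infty)=l-\Sigma^z(S),\qquad L(S^c,t,\infty)=-l-\sigma(\gamma^z(t))+\Sigma^z(S).$$
These values are within $3\tau_1\le\tau/2$ of $l$ and $-l$, respectively. This proves the claim.

In group $z$, let $f'$ equal $t$ on $S$ and $t'$ on $S^c$. In the other group, let $f'=\infty$. Let $h_\theta\in\mathcal H$ use $f'$ with probability $\theta$, and $f$ otherwise. Then
$$A^z(h_\theta)=(1-\theta)^2A^z(f)+2\theta(1-\theta)L(S,t,t')+O(\theta^2).$$
The same formula holds in the other group, with $L$ replaced by $\omega(\mathbf 1,\mathbf 1)=0$. By the claim, we can choose $S,t,t'$ so that
$$\Delta(h_\theta)\le\Delta-\theta\tau/3+C\theta^2\qquad(0\le\theta\le\tfrac12).$$
For $K$ large, $\theta_0=6\Delta/\tau$ is at most $\frac12$ and makes the right side negative. Hence $\Delta(h_\theta)=0$ for some $\theta\le\theta_0$. The loss in $A$ is at most $C\theta_0\le C\sqrt\Delta$.

*Case 2: $\tau<K\sqrt{|\Delta|}$.* Since $\omega$ has rank two on $\mathcal E$, the last term of (2) equals $\det(Np,Nq)$ for a linear map $N:\mathbb R^k\to\mathbb R^2$ with $N\mathbf 1=0$. We may compose $N$ with any rotation. Write
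$$\nu^z=ND^z=(\nu_1^z,\nu_2^z),\qquad n^z=N\gamma^z=(n_1^z,n_2^z).$$
Taking $t=\infty$ or $S=V$ in the definition of $\tau$, and then using (2), gives
$$|\Sigma^z(S)|\le\tau,\qquad|\sigma(\gamma^z(t))|\le\tau,\qquad|\det(\nu^z(S),n^z(t))|\le3\tau.\tag{4}$$
The first two terms of (2) contribute $O(\tau)$ to $B^{zz'}(f)$, as is seen by integrating first against the $\Sigma$ factor. Therefore
$$B^{zz'}(f)=-\int n_1^z(f)\,d\nu_2^{z'}-\int n_1^{z'}(f)\,d\nu_2^z+O(\tau).\tag{5}$$

Let $r_z$ be the largest Euclidean length of $\nu^z(f\in I)$ over intervals $I$. It is attained at some $I_z$, because the vectors $\nu^z(f<t)$ and $\nu^z(f\le t)$, for $t\in[-\infty,\infty]$, together form a compact set. Every increment of $\gamma^z$ is a sum of two interval masses, so $n_1^z$ has oscillation at most $2r_z$.

Replace $n_1^z$ by the first coordinate of $N\widehat\gamma^z$ and integrate over its level sets, which are simple. Since $\nu_2^{z'}$ has total mass zero, we get
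$$\Big|\int n_1^z(f)\,d\nu_2^{z'}\Big|\le2r_z\sup_{S\text{ simple}}|\nu_2^{z'}(S)|+C\zeta.\tag{6}$$

For a given $z$, rotate so that $\nu^z(f\in I_z)=(r_z,0)$. This vector is a limit of vectors $\frac12(n^z(t)-n^z(t'))$. By (4),
$$r_z|\nu_2^z(S)|\le3\tau\quad\text{for all simple }S.\tag{7}$$
Applying (5)–(7) in each group, with its own rotation, gives $|A^z(f)|\le C(\tau+\zeta)$.

By symmetry, assume that $r_0\ge r_1$, and keep the rotation of group 0. Put $y=\sup_S\nu_2^1(S)$, over simple $S$. Taking complements shows that this is also the supremum of the absolute values. By (5)–(7), $X(f)\le2r_0y+C(\tau+\zeta)$. Hence
$$A(f)\le r_0y+C(\tau+\zeta).\tag{8}$$

Divide group 0 into $P=\{f\in I_0\}$ and $P^c$. Divide group 1 into $Q$ and $Q^c$, where $Q$ is simple and $\nu_2^1(Q)\ge y-\sqrt{|\Delta|}$. Consider the scores that are constant on these blocks and order them, from the top, as
$$(P,Q,P^c,Q^c),\qquad(Q,P^c,Q^c,P),\qquad(P^c,Q^c,P,Q).$$
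Pass from each order to the next by sending each point of the top block to the bottom with a probability that increases from 0 to 1. This gives a path in $\mathcal H$.

We have $\nu^0(P^c)=-\nu^0(P)$ and $\nu^1(Q^c)=-\nu^1(Q)$. In each of the three orders, the determinant term of (2) therefore contributes $2r_0\nu_2^1(Q)$ to $X$. This contribution is affine in the moving probability, so it is constant along the path. By (4), the rest of $X$ and both $A^z$ are $O(\tau)$. Thus
$$A\ge r_0y-C\big(\tau+\sqrt{|\Delta|}\big)$$
along the whole path.

The last order reverses the first within both groups, so the two ends have opposite gaps. Some score on the path therefore has gap zero. Comparison with (8) completes the proof. □

Theorem 2(i) follows from (1) and Lemma 1 with $\widehat\gamma^z=\gamma^z$.

### C. EXAMPLES FOR FOUR OR MORE RATES

In a *finite model*, each vertex belongs to one group and is described by its vector of masses in the $k$ rates. The vectors in each group sum to $\mathbf 1$. We use the same symbol for a vertex and its vector.

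For a total order, let $\operatorname{sg}(P,Q)$ be $1$ if $P$ is above $Q$ and $-1$ if it is below. Then
$$B^{zz'}=\sum_{P\ne Q}\operatorname{sg}(P,Q)\,\omega(P,Q),\tag{9}$$
where $P$ runs over group $z$ and $Q$ over group $z'$.

For a randomized score, draw one independent score for each vertex and break ties by independent uniform variables. Then $B^{zz'}(h)$ is the expectation of (9) over the resulting order.

*Lemma 2:* Let $k\ge4$ and let $\eta_0>0$ be sufficiently small. There are a finite model with at most six vertices and all masses at least $c$, and an injective function $f$ with $\Delta(f)=\eta_0$, such that every randomized score satisfies $A(h)\le A(f)$ and
$$|\Delta(h)|\le\eta_0/2\quad\Longrightarrow\quad A(h)\le A(f)-c\eta_0^\alpha.$$

*Proof.* **Four or five rates.** Fix short vectors $e,e'\in\mathcal E$ with $\omega(e,e')=b>0$. Put $\kappa=\sqrt{\eta_0}$ and $2\beta=3\kappa+\eta_0$. Group 0 consists of
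$$P=\tfrac12\mathbf 1+e+\beta w,\qquad P'=\tfrac12\mathbf 1-e-\beta w,$$
and group 1 consists of
$$Q_1=\tfrac14\mathbf 1-\tfrac12e'+\kappa w,\qquad Q_2=\tfrac12\mathbf 1+e',\qquad Q_3=\tfrac14\mathbf 1-\tfrac12e'-\kappa w.$$
Let $f$ give the order $(Q_1,P,Q_2,P',Q_3)$.

By (2), $\omega(P,P')=\beta$ and $\omega(Q_i,Q_j)=\kappa/2$ for $i<j$. For any order,
$$A^0=2\beta\operatorname{sg}(P,P'),\qquad A^1=\kappa\sum_{i<j}\operatorname{sg}(Q_i,Q_j).$$
Both are maximized by $f$, and $\Delta(f)=\eta_0$.

Put $\chi_j=\frac12(\operatorname{sg}(P,Q_j)-\operatorname{sg}(P',Q_j))$. This equals $\operatorname{sg}(P,P')$ if $Q_j$ lies between $P$ and $P'$, and is zero otherwise. By (2) and (9),
$$X=b(2\chi_2-\chi_1-\chi_3)+\tfrac\beta2(\chi_1+2\chi_2+\chi_3)+T,$$
where
$$T=-\tfrac12\sum_j\big(\operatorname{sg}(P,Q_j)+\operatorname{sg}(P',Q_j)\big)\sigma(Q_j)\le2\kappa.$$
In particular, $X(f)=2b+\beta+2\kappa$.

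The coefficient of $b$ equals $2$ only for $\chi=(0,1,0)$ and $\chi=(-1,0,-1)$. In these two cases, $X\le X(f)$. In all other cases, $X\le b+2\beta+2\kappa\le X(f)-b/2$, provided that $\beta\le b/2$.

Let $E_0$ be the event that $P'$ is above $P$. Let $E_1$ be the event that $Q_1,Q_2,Q_3$ appear in this order. These events involve different vertices, so they are independent. Their intersection excludes both exceptional values of $\chi$. Outside $E_1$ we have $A^1\le A^1(f)-2\kappa$. Consequently,
$$A(f)-A(h)\ge\tfrac\kappa2\,\mathbb P(E_1^c)+\tfrac b4\,\mathbb P(E_0)\mathbb P(E_1).\tag{10}$$

Finally, $\Delta(h)\ge\eta_0-4\beta\,\mathbb P(E_0)$ and $\beta\le2\kappa$. Thus $|\Delta(h)|\le\eta_0/2$ forces $\mathbb P(E_0)\ge\kappa/16$. The right side of (10) is then at least $c\kappa$.

**Six or more rates.** Since $\omega$ has rank at least four on $\mathcal E$, we can fix short vectors $e_1,e_2,e_1',e_2'\in\mathcal E$ and $b>0$ such that
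$$\omega(e_i,e_j')=b\,\mathrm I(i=j),\qquad\omega(e_1,e_2)=\omega(e_1',e_2')=0.$$
Group 0 consists of $P_i=\frac13\mathbf 1+p_i$ and group 1 of $Q_i=\frac13\mathbf 1+q_i$, where
$$p_1=e_1,\qquad p_2=e_2+\frac{\eta_0}{2b}e_1',\qquad p_3=-p_1-p_2,$$
$$q_1=e_1'-e_2',\qquad q_2=e_2',\qquad q_3=-e_1'.$$
With indices modulo 3, formula (9) gives $A^1=0$ and
$$A^0=\eta_0\sum_i\operatorname{sg}(P_i,P_{i+1})\in\{\pm\eta_0\},\qquad X=b\sum_i\big(\operatorname{sg}(P_i,Q_i)+\operatorname{sg}(Q_i,P_{i+1})\big).$$

Let $f$ give the order $(P_1,Q_1,P_2,Q_2,P_3,Q_3)$. The six comparisons in $X$ form a directed cycle, so every order violates at least one of them. Exactly one is violated only for cyclic shifts of the order of $f$. These shifts have $X=4b$ and $A^0=\eta_0$, while all other orders have $X\le2b$.

Let $\pi$ be the probability that the random order has $A^0=-\eta_0$. Then $A(f)-A(h)\ge b\pi$ and $\Delta(h)=\eta_0(1-2\pi)$. The condition $|\Delta(h)|\le\eta_0/2$ forces $\pi\ge1/4$. □

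Theorem 2(ii) follows from (1) and Lemma 2 with $\eta_0=4\eta$.

### D. PROOF OF THE UPPER BOUND IN THEOREM 1

We use the standard VC inequality [10]. For a class of sets of VC dimension at most $d$, with $d\ge1$, the expected uniform error of the empirical measure of $m$ independent points is at most a universal constant times $\sqrt{d/m}$.

Suppose that all sets $\{v:h(v,z,\xi)>t\}$ of a family of scores lie in such a class. The uniform error also controls the sets $\{h\ge t\}$, by monotone limits. We have $\operatorname{sgn}(h-t)=\mathrm I(h>t)+\mathrm I(h\ge t)-1$. Replacing the two measures in $B^{zz'}$ one at a time therefore gives
$$\mathbb E\sup_h\big(|\widehat A(h)-A(h)|+|\widehat\Delta(h)-\Delta(h)|\big)\le C\sqrt{d/m}.\tag{11}$$

Empirical maximization over $\mathcal F$ thus has risk at most $C(1+\lambda)\rho$, as in [1]. A constant score has risk at most $C$. These two bounds settle the case $k\ge6$, and also the case $\lambda\le\lambda_1:=2\rho^{\alpha-1}$.

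Now let $k\le5$ and $\lambda>\lambda_1$. Divide each of the $2k$ samples into two parts of size at least $\lfloor m/2\rfloor$.

1. On the first part, let $f_1$ maximize $\widehat A-\lambda_1|\widehat\Delta|$ over $\mathcal F$. Let $\widehat\gamma^z$ be the empirical version of $\gamma^z$ for $f_1$, and form the class $\mathcal H$ of Part B.
2. On the second part, let $\widehat h$ maximize $\widehat A-\lambda|\widehat\Delta|$ over $\mathcal H$.

The VC inequality for $\mathcal F$ gives $\mathbb E\zeta\le C\rho$. By (11) and $\lambda_1\le\lambda$,
$$\mathbb E\big[A(f_1)-\lambda_1|\Delta(f_1)|\big]\ge\sup_{\mathcal F}(A-\lambda|\Delta|)-C\rho^\alpha.$$

Lemma 1 supplies $h\in\mathcal H$ with $\Delta(h)=0$ and
$$A(h)\ge A(f_1)-\lambda_1|\Delta(f_1)|-C(\rho^\alpha+\zeta).$$
For $k\le3$ this holds because $\lambda_1=2$. For $k=4,5$ it follows from $C\sqrt t\le\lambda_1t+C^2/(4\lambda_1)$.

Conditionally on the first part, (11) applies to $\mathcal H$ with $d\le C$. The second step therefore loses at most $C(1+\lambda)/\sqrt m$ against $h$ in expectation. The total risk is at most $C(\rho^\alpha+\lambda/\sqrt m)$. Together with the bound for a constant score, this gives $\mathfrak M\le C\Phi$. □

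### E. PROOF OF THE LOWER BOUND IN THEOREM 1

We use the hypercube method of Assouad and the two-point method of Le Cam; see [11]. The main step hides, inside one vertex of Lemma 2, a cheap way to close the gap that the learner cannot find.

**Splitting a vertex.** Let $d=\Gamma$ and $\eta=\delta\rho$, where $\delta>0$ is a small constant chosen below. Start with a finite model whose masses are at least $c$. For $s\in\{\pm1\}^d$, *splitting* a vertex $P$ means replacing it by $2d$ vertices $(j,\pm)$ with vectors
$$\frac{P\pm s_j\eta w}{2d},\qquad j=1,\dots,d.$$
We split at most one vertex in each group, using the same $s$. The vertices $(j,s_j)$ together have vector $P_+=\frac12(P+\eta w)$. The others together have vector $P_-=\frac12(P-\eta w)$, and
$$2\omega(P_+,P_-)=\eta\mu(P).\tag{12}$$

Write $A_s,\Delta_s$ for the criteria in the split model. Write $A_\circ,\Delta_\circ$ for their values when every $s_j$ is replaced by zero. The latter are the criteria of a randomized score in the original model, in which $P$ takes the score of a uniformly chosen copy.

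Because $\omega(w,w)=0$, there are no terms quadratic in $s$. Each of $A_s-A_\circ$ and $\Delta_s-\Delta_\circ$ has the form
$$Z_s(h)=\frac\eta d\sum_{j=1}^ds_jg_j(h),\qquad|g_j(h)|\le C,$$
where $g_j$ does not depend on $s$.

Let $s$ be uniform. The likelihood factors over $j$, so the $s_j$ are independent given the data. Let $\bar s_j$ be their conditional means.

Changing one sign changes the law of the data by Kullback–Leibler divergence at most $Cm\eta^2/d=C\delta^2$. The quantity $\mathbb E|\bar s_j|$ is the total variation distance between the laws of the data given $s_j=1$ and given $s_j=-1$. Convexity and Pinsker's inequality bound it by $C\delta$. Separating conditional means from conditional fluctuations gives, for every learner,
$$|\mathbb EZ_s(\widehat h)|\le C\delta\eta,\qquad\mathbb E|Z_s(\widehat h)|\le C(\delta+d^{-1/2})\eta.\tag{13}$$
The constants here do not depend on $\delta$.

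**Step 1: $\mathfrak M\ge c\rho$.** Take one vertex with vector $\mathbf 1$ in each group, and split both. Then $A_\circ\equiv0$.

Let $f_s$ be the indicator of the vertices $(j,s_j)$ in both groups. The class $\{f_s\}$ has at most $2^d+2$ sets $\{f>t\}$, so its dimension is at most $d$. By (12), $f_s$ has $A^0=A^1=X=\eta$. Hence $A_s(f_s)=\eta$ and $\Delta_s(f_s)=0$.

By (13), $\mathbb EA_s(\widehat h)\le\eta/2$ for small $\delta$. The penalty is nonnegative, so $\mathfrak M\ge\eta/8$.

It follows that any bound $\mathfrak M\ge t-C\rho$ with $t\ge0$ implies $\mathfrak M\ge ct$. We use this in both remaining steps.

**Step 2: $\mathfrak M\ge c\min(1,\lambda/\sqrt m)$.** Let $\kappa=c/\sqrt m$ with $c$ small, and define $\theta$ by $(1+\kappa)(1-2\theta)=1$. Consider two models indexed by $t\in\{0,\kappa\}$.

Group 0 has a plus vertex and a minus vertex, with vectors $\frac12\mathbf 1\pm\frac14w$. Group 1 has vectors $\frac12\mathbf 1\pm\frac14(1+t)w$, and its minus vertex is divided into two proportional copies with shares $\theta$ and $1-\theta$. The divergence between the two laws of the data is at most $Cm\kappa^2$. For small $c$, their total variation distance is at most $\frac12$.

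For a score $h$, let $y_z$ be the expected sign of the plus score minus the minus score in group $z$. The two copies are weighted by their shares. In model $t$,
$$A^0=\tfrac12y_0,\qquad A^1=\tfrac12(1+t)y_1,\qquad X\le\tfrac12+C\kappa.$$

Let $f_0$ be the indicator of the plus vertices. Let $f_\kappa$ agree with $f_0$, except that it has value 2 at the copy of share $\theta$. The class $\{f_0,f_\kappa\}$ has dimension at most 2. In model $t$, the function $f_t$ has zero gap and $A\ge\frac12-C\kappa$.

Four times the excess risk of $h$ in model $t$ is therefore at least $J_t(h)-C\kappa$, where
$$J_t(h)=\tfrac18(1-y_1)+\tfrac\lambda2\,|y_0-(1+t)y_1|\ge0.$$
For every $h$,
$$J_0(h)+J_\kappa(h)\ge\tfrac14(1-|y_1|)+\tfrac12\lambda\kappa|y_1|\ge\tfrac14\min(1,2\lambda\kappa).$$
Integrating against the minimum of the two laws of the data gives $\mathfrak M\ge c\min(1,\lambda/\sqrt m)-C\rho$. Step 1 removes the last term.

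**Step 3: $\mathfrak M\ge c\min(\lambda\rho,\rho^\alpha)$.** For $k\le3$ this follows from Step 1. For $\Gamma$ below a constant it follows from Step 2. Assume therefore that $k\ge4$ and that $d=\Gamma$ exceeds a large constant.

In the model of Lemma 2, the vertices of group 0 have $\mu(P)=\frac12$ if $k\le5$ and $\mu(P)=\frac13$ otherwise. Take $\eta_0=\eta\mu(P)$, and split one such vertex $P$.

Let $f_s$ follow the order of $f$, with $P$ replaced by two consecutive levels, $P_-$ above $P_+$. By (12), this lowers $A^0$ by exactly $\eta_0$. It leaves $A^1$ and $X$ unchanged. Thus
$$\Delta_s(f_s)=0,\qquad A_s(f_s)=A(f)-\eta_0/4.\tag{14}$$
The class $\{f_s\}$ has at most $2^d+7<2^{d+1}$ sets $\{f>t\}$, so its dimension is at most $\Gamma$.

Put $\lambda'=\min(\lambda,\eta_0^{\alpha-1})$. By Lemma 2, every randomized score satisfies
$$A_\circ(h)-\lambda'|\Delta_\circ(h)|\le A(f)-\min(\lambda'\eta_0/2,\ c\eta_0^\alpha)\le A(f)-c_1\lambda'\eta,$$
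where $c_1>0$ does not depend on $\delta$. From $\lambda\ge\lambda'$ and (13),
$$\mathbb E\big[A_s(\widehat h)-\lambda|\Delta_s(\widehat h)|\big]\le A(f)-c_1\lambda'\eta+C\eta+C\lambda'\eta(\delta+d^{-1/2}).$$
For small $\delta$ and large $d$, the last term is at most $c_1\lambda'\eta/2$. Comparison with (14) gives
$$\mathfrak M\ge c\min(\lambda\rho,\rho^\alpha)-C\rho,$$
and Step 1 again removes the last term.

Steps 1–3 together give $\mathfrak M\ge c\Phi$. □

## IV. CONCLUSION AND DISCUSSION

For each fixed number of rates and groups of equal size, Theorem 1 gives the order of the minimax risk simultaneously in $m$, $\Gamma$ and $\lambda$. The bound of [1] has the same form for every $k$, while the best bound for randomized scores changes at four and at six rates. The lower bounds also apply to the learners of [1], which return an element of $\mathcal F$. The improved upper bounds use the group label and independent noise.

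Theorem 2 also bears on the choice of $\lambda$. With at most three rates and $\lambda>2$, every ontology function with a nonzero gap is strictly beaten by a randomized score with zero gap. With four or more rates, no finite $\lambda$ has this property for all distributions, since $\lambda\eta<c\eta^\alpha$ for small $\eta$.

We have not optimized the dependence of the constants on $k$ or studied the computational cost of the two empirical maximizations. The proofs also use the fact that the group shares do not vary with the rate. When they do vary, the pooled and within-group criteria involve different alternating forms, and the transitions may occur at other values of $k$.
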